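# Noninterfering Interventions and Causal Bayes Nets

Claude

*Autonomous unpublished manuscript*

Interventions are usually defined by reference to a causal graph. For variables with finite ranges, we derive the graph from the interventions. Suppose each variable has a control that can fix its value, the controls can be randomized, and their likelihood ratios multiply. We prove that such controls can generate exactly the positive distributions of a conditional independence model if and only if these are the positive distributions of a directed acyclic graph. For binary variables, or controls that can permute values, symmetry under relabeling already yields acyclicity, the Markov condition, and faithfulness of the family of attainable distributions. Arrows may reverse with context, but only within one Markov equivalence class.

**1. Introduction.** Eberhardt and Scheines (2007) show that one experiment with simultaneous parametric interventions suffices to discover a causal graph. They assume acyclicity, causal sufficiency, the causal Markov condition, faithfulness, and that each intervention acts directly on its target alone. They remark at the outset that the last requirement is hard to state without already having the notion of a direct cause. In their appendix they trace the result to one feature of parametric interventions: they do not interfere with one another.

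Noninterference can be stated without a graph. We ask how much of the rest follows from it.

The question belongs to an old dispute. Hausman and Woodward (1999) argued that the separate manipulability of mechanisms supports the Markov condition, and Cartwright (2002) denied it. That argument begins with a given system of causal relations, as do the characterizations of causal Bayes nets by Bareinboim, Brito, and Pearl (2012). In Halpern's (2000) axiomatization, acyclicity needs an axiom of its own.

Recent work confronts the circularity directly. Jørgensen, Gresele, and Weichwald (2025) show that the natural way of matching actions to interventions makes a model's interventional claims unfalsifiable. Janzing and Garrido Mejia (2022) define the causal graph as one in which each elementary action changes a single conditional, which leaves open when such a graph exists. Sadeghi and Soo (2023) derive graphs, possibly cyclic and confounded, from axioms on interventional distributions. Sadeghi (2017) characterizes the independence structures of directed acyclic graphs (DAGs) by conditions that refer to an ordering of the variables. Finally, Baumeler and Wolf (2016) exhibit classical mechanisms that can be manipulated separately and have no causal order. So noninterference alone cannot be enough.

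We show that it becomes enough when the controls are sufficiently rich, in a sense that mentions no graph, order or direction. If the only constraints on what the controls can produce are conditional independences, those independences must be the d-separations of a DAG. For binary variables, and for controls that can permute values, a weaker symmetry assumption gives the same independences and also shows that each control changes only the conditional distribution of its own variable. All results concern exact distributions of variables with finite ranges.

**2. Experiments without a Graph.** Let $X_v$, $v\in V$, be finitely many variables, each with a finite range $\Omega_v$ of at least two values. Put $\Omega=\prod_v\Omega_v$. Each variable comes with a *control* $I_v$, which has a set of settings, one of them *off*. An *experiment* assigns a distribution $P_s$ on $\Omega$ to each joint setting $s=(s_v)$. We write $P_{s_v}$ for the distribution when every control but $I_v$ is off. We write $P$ for the distribution when all are off, and assume that it is *positive*, that is, nowhere zero.

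An experiment is *modular* if it satisfies three conditions:

- *Noninterference.* For all $s$ and $x$,
$$\frac{P_s(x)}{P(x)}=\prod_v\frac{P_{s_v}(x)}{P(x)}.$$
- *Clamping.* For each $v$ and $a\in\Omega_v$, some setting of $I_v$, called a *clamp*, has $P_{s_v}(X_v=a)=1$.
- *Randomization.* Choosing between two settings of $I_v$ by a private coin of any bias is again a setting of $I_v$, and yields the corresponding mixture.

By Bayes' rule, the first condition says that controls randomized independently remain independent given the outcome. The second allows a clamp to have any effect on the other variables. The third provides a continuum from soft to hard manipulations. Structural and parametric interventions in a causally sufficient Bayes net satisfy the first condition, because each replaces a different factor.

In a modular experiment, let $k_v^{s_v}(x)$ be the probability that $X_v=x_v$ when $I_v$ is at $s_v$ and every other variable is clamped at its value in $x$. We call this the *kernel* of the setting. It does not depend on which clamps are used (Lemma 1). Following Woodward (2003), say that $X_u$ is a *direct cause* of $X_v$ in context $x$ if, for some setting of $I_v$, moving the clamp on $X_u$ alone changes the distribution of $X_v$. Let $G_x$ be the resulting directed graph, with parent sets $\mathrm{pa}_x(v)$. Nothing in this definition prevents cycles.

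Call the distributions $P_s$ *attainable*. A statement $X_A\perp X_B\mid X_C$, with $A,B,C$ disjoint, is *invariant* if it holds in all of them. We use three notions of richness:

- The experiment is *exhaustive* if every positive distribution that satisfies the invariant independences is attainable.
- It is *neutral* if a positive attainable distribution remains attainable after any *relabeling*, that is, any permutation of the values of each variable.
- A control $I_v$ is *shiftable* if following any of its kernels by a permutation of $\Omega_v$ gives another of its kernels.

Exhaustiveness implies neutrality, since relabeling preserves independences. Neutrality is much weaker. For instance, it holds when the controls range over the additive conditional probability tables of a DAG. Shiftability is a finite analogue of adding a fixed amount to a variable's natural value.

**3. Results.** Our first result recovers the standard assumptions from neutrality.

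> **Theorem 1.** Suppose an experiment is modular and neutral, and each variable is binary or has a shiftable control. Then:
>
> (a) The graphs $G_x$ are acyclic and Markov equivalent to one another.
>
> (b) If $y$ agrees with $x$ on $\mathrm{pa}_x(v)$, then $\mathrm{pa}_y(v)=\mathrm{pa}_x(v)$.
>
> (c) Every positive $P_s$ satisfies $P_s(x_v\mid x_{\mathrm{pa}_x(v)})=k_v^{s_v}(x)$. In particular, this conditional depends on no control but $I_v$.
>
> (d) The invariant independences are exactly the d-separations of $G_x$.
>
> (Proof in Appendix.)

Part (c) says that each control has a single target. Part (d) gives the Markov condition for every attainable distribution, and faithfulness for the family as a whole.

The dependence on $x$ cannot be removed. Suppose a binary $W$ is drawn first, after which $X$ precedes $Y$ if $W=0$ and $Y$ precedes $X$ if $W=1$. If the controls may choose all the conditional probabilities, the experiment is modular and exhaustive. The proof shows that an arrow can be reversed only by changing a common parent of its endpoints. When no reversal occurs, all the $G_x$ coincide and we have an ordinary causal Bayes net.

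For exhaustive experiments this description is complete. Call a family $(G_x)$ *coherent* if it satisfies (a) and (b). Call a kernel for $v$ *local* if it gives $X_v$ the same distribution at $x$ and $y$ whenever $y$ agrees with $x$ on $\mathrm{pa}_x(v)$.

> **Theorem 2.** For every coherent family, the local kernels form a modular, exhaustive experiment with shiftable controls, whose graphs of direct causes are the given ones. In any exhaustive experiment satisfying the hypotheses of Theorem 1, the positive kernels of $I_v$ are exactly the positive local kernels for $v$. (Proof in Appendix.)

The last result places no restriction on the sizes of the ranges and does not require shiftability.

> **Theorem 3.** If an experiment on variables with finite ranges is modular and exhaustive, there is a DAG $G$ on $V$ such that the invariant independences are exactly the d-separations of $G$, and the positive attainable distributions are exactly the positive distributions that factor according to $G$. Every DAG arises in this way. (Proof in Appendix.)

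Take any list of conditional independences, graphical or not, and consider the positive distributions that satisfy it. If these are the positive attainable distributions of a modular experiment, then the list is invariant, because every attainable distribution is a limit of positive ones. The experiment is therefore exhaustive, and Theorem 3 applies. Among finite conditional independence models, modularity singles out the Bayes nets. It excludes, for example, the undirected four-cycle and the confounded structure $A\to B\leftrightarrow C\leftarrow D$.

**4. Discussion.** Table 1 summarizes the results. The following examples show why the assumptions are there.

TABLE 1. Conclusions for Modular Experiments

| | Neutral | Exhaustive |
|---|---|---|
| Binary or shiftable | Acyclicity, single targets, Markov condition, faithfulness | The same, with all positive kernels classified |
| Any finite ranges | Open whether the invariant independences are those of a DAG | Independences and positive distributions are those of a DAG |

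*Clamping and noninterference.* Let $I_A$ and $I_D$ choose the distributions of independent variables $A$ and $D$. Let $I_B$ choose any conditional $q(b,c\mid a,d)$ whose $B$-margin ignores $d$ and whose $C$-margin ignores $a$, and let $I_C$ do nothing. The attainable distributions are those with $A\perp(C,D)$ and $D\perp(A,B)$. A DAG for them would be a path with colliders at both $B$ and $C$, which is impossible. Of the hypotheses of Theorem 3, only clamping fails. If $I_C$ is allowed to overwrite $C$ at random, only noninterference fails.

*Randomization.* Let $X$ and $Y$ be independent binary variables, and let a binary $W$ have any kernel that depends on at most one of them. Both $X\perp Y$ and $X\perp Y\mid W$ are invariant, while $W$ can depend on either variable. No DAG has this pattern. Yet the experiment is exhaustive. Given the second independence, $\mathrm{Cov}(X,Y)\mathrm{Var}(W)=\mathrm{Cov}(X,W)\mathrm{Cov}(Y,W)$, so the first makes $X$ or $Y$ independent of the other two variables.

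*Neutrality.* The following is a noisy form of the process of Araújo and Feix studied by Baumeler and Wolf (2016). Take three binary variables, indexed modulo 3. Let $I_v$ choose one distribution for $X_v$ on the event $(X_{v+1},X_{v+2})=(1,0)$ and another off it. Each kernel is a constant kernel plus a correction supported on its event. The events are disjoint, and each correction sums to zero over $x_v$, so all products sum to one. The experiment is modular, but $G_{000}$ is a cycle.

*Shiftability.* Take two ternary variables, and split their four-dimensional space of interaction terms into two nonzero orthogonal subspaces. Let each control add to the uniform kernel its own main effects and terms from its own subspace, subject to nonnegativity. Products sum to one by orthogonality, and Lemma 2(c) shows that every positive distribution is attainable. Theorem 3 holds with a complete DAG, but each variable is a direct cause of the other.

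The theorems have limits. The setting of a control remains a primitive notion, so they are not a reductive analysis of causation. They show that the data have a causally sufficient representation, without excluding hidden machinery that produces the same data. They say nothing about sample sizes, and a particular attainable distribution may still be unfaithful. What they establish is that, for sufficiently rich controls, the assumptions that seemed to require prior knowledge of a graph follow from conditions on the experimental distributions.

## Appendix: Proofs

We use four standard facts about DAGs.

- **F1.** A distribution factors according to a DAG if and only if it satisfies its d-separations (Lauritzen 1996).
- **F2.** Two DAGs are Markov equivalent, that is, have the same d-separations, if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl 1990).
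- **F3.** Call $b\to c$ *covered* if $\mathrm{pa}(c)=\mathrm{pa}(b)\cup\{b\}$. A DAG can be turned into any equivalent DAG by reversing, one at a time, just the edges on which they differ, each covered when reversed (Chickering 1995).
- **F4.** Vertices outside $C$ are d-connected given $C$ if and only if some walk joins them on which all colliders lie in $C$ and no noncolliders do (Shachter 1998).

### Systems of kernels

A *kernel* for $v$ is a nonnegative function $k(x)=k(x_v\mid x_{-v})$ that sums to one over $x_v$. It is *constant* if it ignores $x_{-v}$. A *system* consists of convex sets $K_v$ of kernels, containing the constant ones, such that every *product* $\prod_vk_v$ with $k_v\in K_v$ sums to one. A system defines a modular experiment, with the uniform kernels as *off*. The converse also holds.

**Lemma 1.** *In a modular experiment, $P_s=\prod_vk_v^{s_v}$, and the kernels form a system.*

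*Proof.* Fix a clamp for each $v$ and $a$, with likelihood ratio $r_{v,a}$ relative to $P$. By noninterference, clamping all variables at $x$ gives a distribution that vanishes off $x$. Hence $P(x)\prod_vr_{v,x_v}(x)=1$. Put
$$\kappa_v^{s_v}(x)=\frac{P_{s_v}(x)}{P(x)\,r_{v,x_v}(x)}.$$
Then $P_s=\prod_v\kappa_v^{s_v}$, and the chosen clamps give indicator functions. Clamping all variables but $X_v$ shows that $\kappa_v^{s_v}$ sums to one over $x_v$. So every clamp gives an indicator, and $\kappa_v^{s_v}=k_v^{s_v}$. Randomization gives convexity, and with it all constant kernels. ∎

Let $T_v$ be the linear span of differences of members of $K_v$. The *completion* $\bar K_v$ is the polytope of all kernels in the affine hull of $K_v$. Let $M$ be the set of products from the $\bar K_v$, let $M_+$ be its positive part, and let $\mu$ be the uniform distribution. Call a system *symmetric* if its whole set of products is invariant under relabeling.

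**Lemma 2.**

*(a) The completion is a system with the same invariant independences and the same graphs $G_x$. For nonempty $W\subseteq V$, $\varphi_v\in T_v$ and $k_v\in\bar K_v$,*
$$\sum_x\prod_{v\in W}\varphi_v(x)\prod_{v\notin W}k_v(x)=0.\tag{1}$$

*(b) If $Q=\prod_v k_v=\prod_v k'_v$ within a system, then $k_v=k_v'$ on the support of $Q$.*

*(c) $M_+$ is a connected analytic submanifold, closed in the open simplex and dense in $M$. Its tangent space at $\mu$ is the orthogonal sum $\bigoplus_v T_v$. Two such manifolds coincide if they share a nonempty subset open in both.*

*(d) If the system is neutral, its completion is symmetric and $\bigoplus_v T_v$ is invariant under relabeling.*

*(e) Fix values $z$ outside $U\subseteq V$. The kernels for $v\in U$, restricted to $z$, form a subsystem. Its products are the $Q$ for which $Q\times\delta_z$ is a product of the original system. If the system is symmetric, so is the subsystem, and its set of products does not depend on $z$.*

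*Proof.* (a) Normalization, independences and the absence of an arrow are polynomial identities, and $K_v$ has interior in its affine hull. Taking differences in the normalization identity gives (1).

(b) On the support of $Q$, put $\rho_v=k_v'/k_v$. Then $E_Q\rho_v\le\sum_xk_v'\prod_{u\ne v}k_u=1$, while $\prod_v\rho_v=1$. The arithmetic mean of the $\rho_v$ is thus at least one pointwise and at most one in expectation. So it equals their geometric mean, and every $\rho_v$ is one.

(c) The positive kernels form the relative interior of $\bar K_v$. On them the product map is injective by (b), and it is proper as a map into the open simplex because the $\bar K_v$ are compact. Its derivative sends $(\varphi_v)$ to $Q\sum_v\varphi_v/k_v$. By (1), the terms $\varphi_v/k_v$ are orthogonal in $L^2(Q)$, so the derivative is injective. The map is therefore a closed analytic embedding with the stated tangent space. Density follows by mixing with uniform kernels. For two such manifolds, the set of points near which they coincide is open in each, and is closed in each by the identity theorem.

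(d) Products of relative interior points of the $K_v$ form a nonempty open subset of $M_+$. By neutrality this subset lies in every relabeled copy of $M_+$, and it is open there because the dimensions agree. Apply (c).

(e) Clamping at $z$ gives normalization and one inclusion. Conversely, if $Q\times\delta_z=\prod_vk_v$, then $\prod_{v\in U}k_v(\cdot,z)\ge Q$, since kernels are at most one. Both sides sum to one, so they are equal. The last claim follows by relabeling. ∎

### Proof of Theorem 1

Pass to the completion, which is symmetric. Steps 1–4 and 7 concern any symmetric system of binary variables, with values $0,1$. Put $\sigma_v=(-1)^{x_v}$, so that $\sigma_v\in T_v$. The normalization arguments in Steps 1 and 4 have counterparts for processes without causal order (Oreshkov, Costa, and Brukner 2012; Tselentis and Baumeler 2023).

**Step 1: Pairs.** In the subsystem on $\{u,v\}$, the arrow $u\to v$ is present exactly when $\sigma_u\sigma_v\in T_v$. Since $T_u\perp T_v$, no context has arrows both ways. The pair is adjacent exactly when some product of this subsystem makes it dependent. By Lemma 2(e), adjacency is the same in all contexts.

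**Step 2: Triples.** *Every subsystem on three variables has a root, a variable that receives no arrow in any context of that subsystem.*

Call the variables $1,2,3$ and put $t=\sigma_1\sigma_2\sigma_3$. Write $T_v=\mathbb R\sigma_v\oplus T_v'$, where members of $T'_v$ have the form
$$\varphi_v=\sigma_v(c_{vu}\sigma_u+c_{vw}\sigma_w+\tau_v\sigma_u\sigma_w).$$
Such a member produces $u\to v$ in the context $\sigma_w=\varepsilon$ exactly when $c_{vu}+\varepsilon\tau_v\ne0$. By Lemma 2(d), $T'=\bigoplus_v T_v'$ is invariant under sign changes. It therefore contains each monomial that occurs in any of its members.

Suppose $t\notin T'$. Then no arrow depends on context. Without a root, the arrows form a three-cycle, and the three spaces contain $\sigma_1\sigma_2$, $\sigma_2\sigma_3$ and $\sigma_3\sigma_1$, one each. Their product is $1$, contrary to (1).

Suppose instead that $t=\varphi_1+\varphi_2+\varphi_3$ with $\varphi_v\in T_v'$. Then $\sum_v\tau_v=1$ and $c_{uv}=-c_{vu}$. Step 1 gives $(c_{vu}+\varepsilon\tau_v)(-c_{vu}+\varepsilon\tau_u)=0$ for both signs of $\varepsilon$. Hence
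$$c_{vu}^2=\tau_u\tau_v,\qquad c_{vu}(\tau_u-\tau_v)=0.$$
In particular, if $\tau_u=0\ne\tau_v$, then $u\to v$ in both contexts. There are three cases.

- If exactly one $\tau_u$ vanishes, $u$ is a root.
- If two vanish, say $\tau_1$ and $\tau_2$, then $1\to3$ and $2\to3$ in all contexts. The kernels of $1$ and $2$ therefore ignore $x_3$. Any arrow between them has a fixed direction, and one of them is a root.
- If none vanishes, the $\tau_v$ are equal and $c_{vu}=\pm\tau_v$. Then $\varphi_u$ produces $v\to u$ in one context. In that context $u\to v$ is forbidden, so in every member of $T'_v$ the coefficient of $t$ determines that of $\sigma_u\sigma_v$. The same holds for $w$. Thus $\dim T_v'\le1$ and $\dim T'\le3$. But all four monomials occur in the $\varphi_v$, so $\dim T'=4$. This case is impossible.

**Step 3: Reversals.** *If changing $x_w$ reverses the edge between $u$ and $v$, then $w$ is a parent of both.*

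The direction of an edge does not depend on the values of its endpoints, so $w\notin\{u,v\}$. Neither $u$ nor $v$ is a root of the subsystem on $\{u,v,w\}$, so $w$ is. If $w$ were not adjacent to $v$, the kernels of $v$ would ignore $x_w$, and $u\to v$ would hold in both contexts, contrary to Step 1. So $w\to v$, and likewise $w\to u$.

Changing a nonparent of $v$ therefore changes neither its parent set nor the distribution that any of its kernels gives to $X_v$. Changing nonparents one at a time proves (b) and shows that all kernels are local.

**Step 4: Acyclicity and equivalence.** A shortest directed cycle of $G_x$ has no chord, and by Steps 1 and 2 it has length at least four. By Step 3, no edge reverses within the subsystem on its vertices. There each kernel depends only on the predecessor $v^-$ of its vertex $v$, so $\sigma_{v^-}\sigma_v\in T_v$. These functions multiply to $1$, contrary to (1). Thus $G_x$ is acyclic.

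Now let $u-w-v$ be unshielded. By Step 3, its subsystem has a fixed graph. If $w$ is a collider, every product makes $X_u$ and $X_v$ independent. Otherwise, give the source a uniform kernel and the other two vertices kernels that respond to their parents. The joint table of $X_u$ and $X_v$ is then a product of invertible $2\times2$ matrices, so they are dependent. By Lemma 2(e), collider status does not depend on context. Now F2 gives (a).

**Step 5: Larger ranges.** Return to the complete system of the theorem. Let $F_v$ be the span of the functions $k(a\mid\cdot)$, for $k\in\bar K_v$ and $a\in\Omega_v$. Then
$$(\delta_a-\delta_b)f\in T_v\qquad(a,b\in\Omega_v,\ f\in F_v),\tag{2}$$
where $\delta_a$ is the indicator of $x_v=a$. For binary $X_v$ this is immediate. For shiftable $I_v$, subtract from $\varphi\in T_v$ its image under the transposition of $a$ and $b$. This gives (2) for $f=\varphi(a\mid\cdot)-\varphi(b\mid\cdot)$. These differences span $F_v$, and permutations carry $a,b$ to any other pair.

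A *cube* is a set $D=\prod_v D_v\subseteq\Omega$ with each $|D_v|=2$. The kernels that put all their mass on $D_v$, restricted to $D$, form a binary system. Its products are exactly the members of $M$ supported on $D$. Indeed, given such a member $Q=\prod_v k_v$, move the mass that $k_v$ puts outside $D_v$ to a fixed element of $D_v$. By (2) the new kernels lie in $\bar K_v$. Their product is at least $Q$ and sums to one, so it equals $Q$.

All cube systems are therefore symmetric, have the same products up to relabeling, and have the same adjacencies. An arrow of a cube system is an arrow of the full system. By (2), an arrow of $G_x$ appears in some cube through $x$. Two opposite arrows would appear together in a suitable cube, which Step 1 forbids. Hence every cube through $x$ has graph $G_x$ at $x$. Any two points lie in a common cube, so (a), (b) and locality hold in the full system.

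**Step 6: The Markov condition.** This step uses only coherence and locality. Given local kernels, draw the variables sequentially. When the values on a set $W$ have been drawn, take any completion $x$ of them and, by a fixed rule, a vertex $v\notin W$ with $\mathrm{pa}_x(v)\subseteq W$. One exists by acyclicity. Its parents and kernel are the same for all completions, so we can draw $X_v$ from that kernel. The resulting law is $Q=\prod_vk_v$.

Suppose $Q$ is positive. Fix $x$ and $v$, put $A=\mathrm{pa}_x(v)$, and consider a history at which $X_v$ is about to be drawn. If some completion of it agrees with $x$ on $A$, then by (b) the parents of $v$ in that completion are $A$. So $X_A=x_A$ has already been drawn, and the kernel used is $k_v(\cdot\mid x_{-v})$. Summing over histories gives $Q(x_v\mid x_A)=k_v(x)$, which is (c).

Thus $Q(x)=\prod_vQ(x_v\mid x_{\mathrm{pa}_x(v)})$. Reversing a covered edge does not change such a product. By F3, $Q$ factors according to any one fixed $G_{x'}$. By F1 and continuity, all d-separations are invariant.

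**Step 7: Faithfulness.** For unrestricted kernels on a fixed DAG this follows from Meek (1995). Here the kernels may be restricted and the arrows may reverse.

It suffices to treat a cube system and single vertices $u,v$. Suppose $X_u\perp X_v\mid X_C$ is invariant although $u$ and $v$ are d-connected given $C$. Clamping another variable deletes it from the graphs and from $C$, and preserves the independence. We may therefore assume *minimality*: deleting any vertex other than $u,v$ destroys the d-connection.

Fix any $x$ with $x_C=0$, and work in $G_x$. Call a directed path *open* if none of its vertices, except possibly the last, lies in $C$. Let $A(c)$ be the set of vertices outside $C$ with an open path, possibly trivial, to $c$. By F4, d-connection is equivalent to the existence of
$$c_0=u,\quad c_1,\dots,c_r\in C,\quad c_{r+1}=v$$
such that consecutive sets $A_i=A(c_i)$ intersect. Take $r$ minimal. Then the $c_i$ are distinct, and $A_i\cap A_j=\emptyset$ when $|i-j|\ge2$.

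For $0\le i\le r$, let the *top* $a_i$ be the last member of $A_i\cap A_{i+1}$ in a topological order. It lies in no other $A_j$. Choose open paths from $a_i$ to $c_i$ and to $c_{i+1}$. Let $B_i$ consist of the vertices on the chosen paths to $c_i$, with the starting point of each path omitted.

A vertex of $B_i\setminus C$ lies in no $A_j$ with $j\ne i$. Otherwise the top of its path would also lie in $A_j$, and would not be last in $A_i\cap A_j$. By minimality, the tops and the sets $B_i$ therefore partition $V$. It follows that:

- a top has no parent outside $C$;
- the parents outside $C$ of a vertex in $B_i$ lie in $B_i\cup\{a_{i-1},a_i\}$, where undefined tops are omitted.

*No covered edge $b\to c$ has $b\in B_i$.* Suppose one does. Since $b$ has a parent outside $C$, so does $c$, and $c$ lies in some $B_j$. If $b\notin C$, then $b\in A_j$, so $j=i$. If $b=c_i\in C$, its predecessors on both chosen paths are parents of $c$. Then $a_{i-1},a_i\in A_j$, and again $j=i$. So $c$ has an open path to $c_i$, and $b\neq c_i$ by acyclicity. In particular $b\notin\{u,v\}$. Every chosen path through $b$ can be rerouted from the predecessor of $b$ through $c$. This contradicts minimality.

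Suppose that changing $x_p$, for some $p\notin C$, changed $G_x$. By F3, one of the reversed edges $b\to c$ would be covered in $G_x$. By Step 3, $p$ would be a parent of $b$, so $b$ would lie in some $B_i$. We have just excluded this. As $x$ was arbitrary, one graph serves for all $x$ with $x_C=0$.

Give the tops uniform kernels. The $2\times2$ table $Q(x_u,x_v,X_C=0)$ is then the matrix product
$$2^{-(r+1)}g_0g_1\cdots g_{r+1}.$$
For $1\le i\le r$, the entry $g_i(x_{a_{i-1}},x_{a_i})$ is $\prod_{w\in B_i}k_w$, evaluated at $x_C=0$ and summed over the values on $B_i\setminus C$. The matrix $g_0(x_u,x_{a_0})$ is defined likewise without summing over $x_u$, and is the identity if $u=a_0$. The matrix $g_{r+1}$ is analogous. Different matrices involve different kernels, so it suffices to make each invertible.

Each $g_i$ can be made to depend on any one of its tops. Take a shortest open path from that top to $c_i$, clamp the rest of $B_i$ at $0$, and evaluate the other top, if there is one, at $0$. The path has no chords. Choosing kernels that respond to their predecessors in this context gives a binary Markov chain with invertible steps. This makes the stochastic matrices $g_0$ and $g_{r+1}$ invertible.

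For $1\le i\le r$, dependence on each top is expressed by a nonzero polynomial on a convex set of kernels. Some choice therefore gives dependence on both. Mixing the kernel of $c_i$ equally with a constant kernel replaces $g_i$ by $(g_i+\lambda J)/2$, where $J$ is the matrix of ones and $0\le\lambda\le1$. Write $g_i=\alpha+\beta\sigma+\gamma\sigma'+\eta\sigma\sigma'$ in terms of the signs of the two tops. Then
$$\det(g_i+\lambda J)=4\big((\alpha+\lambda)\eta-\beta\gamma\big).$$
If this vanished for all $\lambda$, we would have $\eta=\beta\gamma=0$, and $g_i$ would ignore one top. So $g_i$ can be made invertible.

The table then has rank two, contradicting $X_u\perp X_v\mid X_C$. This proves (d). ∎

### Proof of Theorem 2

By Step 6, the local kernels form a system whose products satisfy the d-separations. Conversely, a positive $Q$ that satisfies them factors according to every $G_x$, so it is the product of the local kernels $Q(x_v\mid x_{\mathrm{pa}_x(v)})$. The system is thus exhaustive, and its controls are clearly shiftable.

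By (b), the sets $\{y:y_{\mathrm{pa}_x(v)}=x_{\mathrm{pa}_x(v)}\}$ partition $\Omega$, and a local kernel chooses a distribution freely on each. Changing $x_u$ leaves the cell of $x$ exactly when $u\in\mathrm{pa}_x(v)$. So the direct causes are the given ones.

Finally, take an exhaustive experiment as in Theorem 1. Its kernels are local, and any product of positive local kernels is attainable. Lemma 2(b), applied to the system of all local kernels, identifies the factors of this product with the kernels of the setting that attains it. ∎

### Proof of Theorem 3

Theorem 2, for a constant family, shows that every DAG arises. For the other direction, the kernels supported on a cube may now be too few, so we must find a binary system in another way. We begin with a tangent space computation of the kind used by Evans (2018).

For nonempty $S\subseteq V$, let $H_S$ be the space of functions of $x_S$ that sum to zero in each coordinate of $S$. These spaces decompose the functions of total sum zero orthogonally. Given a list $\mathcal J$ of independences, call $S$ *free* if no statement $X_A\perp X_B\mid X_C$ in $\mathcal J$ has $S\subseteq A\cup B\cup C$ with $S$ meeting both $A$ and $B$. Freeness does not depend on the ranges. Let $H=\bigoplus_{S\text{ free}}H_S$.

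**Lemma 3.** *Near $\mu$, the distributions satisfying $\mathcal J$ lie in a manifold with tangent space $H$ at $\mu$. They include $\mu+h$ for every small $h\in H_S$ with $S$ free.*

*Proof.* Linearize the equations $Q(a,b,c)Q(c)=Q(a,c)Q(b,c)$ at $\mu$ in a direction $h$. Up to a constant factor, the result is
$$E_\mu[h\mid x_{A\cup B\cup C}]+E_\mu[h\mid x_C]-E_\mu[h\mid x_{A\cup C}]-E_\mu[h\mid x_{B\cup C}].$$
This is the projection of $h$ onto the spaces $H_S$ that the statement excludes. So the common kernel of the differentials is $H$. Choose equations whose differentials are independent and have that kernel, and apply the implicit function theorem. For the second claim, the margin of $\mu+h$ on $A\cup B\cup C$ is a function of $x_{A\cup C}$ alone or of $x_{B\cup C}$ alone. ∎

Let $\mathcal J$ be the invariant independences, and let $f$ be the number of free sets. Pass to the completion. By exhaustiveness and Lemma 2(a), $M_+$ is the set of positive distributions satisfying $\mathcal J$. By Lemmas 2(c) and 3, it is a manifold with tangent space $H$ at $\mu$. Name two values of each variable $0$ and $1$, and put $D=\{0,1\}^V$.

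**Step 1: An $f$-dimensional family on $D$.** Let $\Gamma$ be the group of relabelings that fix $0$ in each range. Near $\mu$, the manifold $M_+$ is a graph over $H$, and $\Gamma$ acts orthogonally and preserves it. So the points over $\Gamma$-invariant vectors are $\Gamma$-invariant. Each $H_S$ has a one-dimensional space of invariant vectors. Hence $M_+$ contains an $f$-dimensional manifold of $\Gamma$-invariant distributions through $\mu$.

Each of these arises from a distribution on $D$ by *splitting*: every value $1$ is replaced by an independent uniform draw from the nonzero values of that variable. Splitting with any positive weights neither creates nor destroys independences, since it multiplies both sides of each independence equation by the same positive factor.

We obtain an $f$-dimensional manifold $N$ of positive distributions on $D$ that satisfy $\mathcal J$. It passes through a product distribution $Q_0=\prod_vq_v$. Letting the splitting weights concentrate on the value $1$ shows that the members of $N$, regarded as distributions on $\Omega$, are limits of members of $M_+$. So $N\subseteq M$.

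**Step 2: A binary system.** Let $L_v$ be the polytope of restrictions to $D$ of the kernels in $\bar K_v$. On $\prod_v L_v$, the function
$$Z(\ell)=\sum_{x\in D}\prod_v\ell_v(x)$$
is affine in each argument and at most one. Call a product of faces $\prod_v E_v$ of these polytopes *tight* if $Z=1$ throughout it.

If $Z(\ell)=1$, the product of the smallest faces containing the $\ell_v$ is tight. To see this, vary the arguments in turn, using the fact that an affine function maximized at a relative interior point is constant. So $N$ is covered by the images of the finitely many tight products, and these images are compact. Those that contain $Q_0$ cover a neighborhood of $Q_0$ in $N$. One of them, the image of $\prod_v E_v$ say, therefore contains a nonempty open subset of $N$.

By Lemma 2(b), any factorization of $Q_0$ has factors equal to $q_v$ on $D$. Thus $q_v\in E_v$. Since $q_v$ is a proper mixture of the clamps at $0$ and $1$, and $E_v$ is a face, both clamps lie in $E_v$. Tightness, with all other variables clamped, shows that each member of $E_v$ is a kernel on $D$.

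So $(E_v)$ is a binary system. Its products belong to $M$ and hence satisfy $\mathcal J$. Let $M'$ be the set of products of its completion. Then $M'$ satisfies $\mathcal J$, and $\dim M'_+\ge f$.

**Step 3: Conclusion.** Apply Lemma 3 to binary ranges. Since $\dim M'_+\ge f$, the manifold $M_+'$ coincides near the uniform distribution with the set of all binary distributions satisfying $\mathcal J$. That set is invariant under relabeling. By Lemma 2(c), so is $M'$.

Theorem 1 now gives a DAG $G$ whose d-separations are exactly the invariant independences of $M'$. In particular, every statement of $\mathcal J$ is a d-separation of $G$. So every set free for the d-separations is free for $\mathcal J$. Conversely, if $S$ is free for $\mathcal J$, then the binary space $H_S$ is tangent to $M'_+$, and Lemma 3 shows that $S$ is free for the d-separations.

Return to the original ranges, and let $M_+(G)$ be the set of positive distributions that factor according to $G$. By F1, $M_+(G)\subseteq M_+$. Both are manifolds of the kind described in Lemma 2(c). They have the same free sets, and hence the same dimension by Lemma 3. So they are equal. By density, every d-separation of $G$ is invariant, which completes the proof. ∎
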